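# A short convergence proof for a primal–dual algorithm for sums of Euclidean norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the smoothing Newton algorithm of Qi, Sun and Zhou for minimizing a sum of Euclidean norms. When the coefficient matrix has full row rank, its iterates are bounded and their accumulation points give primal and dual solutions. Convergence is Q-quadratic if an accumulation point is strictly complementary and its active matrix is square and nonsingular. We prove both results using only calculus and linear algebra. One duality gap inequality replaces the mountain pass theorem and strong duality. Semismoothness is not needed, because under the hypotheses of the quadratic result the equations are infinitely differentiable near the limit.

*Keywords:* Sum of norms; Smoothing Newton method; Duality gap; Quadratic convergence

## 1. Introduction

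Given $A_i\in\mathbb R^{n\times d}$ and $b_i\in\mathbb R^d$, $i=1,\dots,m$, we are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\sum_{i=1}^m\|b_i-A_i^Tx\|,\tag{1.1}$$

and its dual

$$\max_{w\in Y} b^Tw,\qquad Y=\{w\in\mathbb R^{md}: Aw=0,\ \|w_i\|\le1,\ i=1,\dots,m\}.\tag{1.2}$$

Here $A=[A_1,\dots,A_m]$ and $b^T=[b_1^T,\dots,b_m^T]$. Facility location and shortest network problems have this form. Newton-type methods for it can be found in [1,6,8,9,11].

Qi, Sun and Zhou [8] solve (1.1) and (1.2) together by a smoothing Newton method. Their main result has two parts: global convergence when $A$ has rank $n$ [8, Theorem 5.1], and quadratic convergence under strict complementarity and a nonsingularity condition [8, Theorem 5.2]. We prove both for the same algorithm and under the same hypotheses, as Theorems 3.1 and 4.1 below.

The proof in [8] goes through a convergence theory for general nonsmooth equations, which we neither use nor reprove. It bounds the iterates by the mountain pass theorem, as in [3], after showing separately that certain level sets are bounded and that the solution set is nonempty and bounded. It identifies the limits by strong duality and a chain of reformulations. For the rate it relies on the strong semismoothness of the smoothing function, proved in [9]. Other boundedness results for related methods are given in [2,4,5]; of these, [2] avoids the mountain pass theorem for a different algorithm, and [4] uses weak univalence.

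Our proof rests on two observations. First, inequality (2.5) bounds the duality gap in terms of the residual, and this gives both boundedness and optimality directly. Second, away from the unit sphere the smoothing function is $C^\infty$ even when the smoothing parameter vanishes, so Taylor's theorem gives the rate.

The remaining ingredients are known. The control of the smoothing parameter and the outline of the line search and Newton estimates come from [7,8]. The elimination in Lemma 4.2 is that of [8, Proposition 5.2]. Bounding iterates through a duality gap is a familiar device in interior-point methods [10]. Everything we use is proved below.

Section 2 contains the inequality. Sections 3 and 4 treat global and quadratic convergence, and Section 5 concludes.

All norms are Euclidean. A vector $y\in\mathbb R^{md}$ has blocks $y_i\in\mathbb R^d$. We write $\Pi_B$ for the projection onto the closed unit ball of $\mathbb R^d$, and $P(y)$ for the vector with blocks $\Pi_B(y_i)$. A prime denotes a Jacobian.

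## 2. A duality gap inequality

For $(t,s)\in\mathbb R\times\mathbb R^d$ let $r=\sqrt{\|s\|^2+t^2}$. The smoothing function of [8,9] is

$$p(t,s)=\frac{s}{q(t,s)},\qquad q(t,s)=\begin{cases}|t|\ln\big(e^{1/|t|}+e^{r/|t|}\big),&t\ne0,\\ \max\{1,\|s\|\},&t=0.\end{cases}\tag{2.1}$$

Thus $p(0,s)=\Pi_B(s)$, and $p$ is $C^\infty$ where $t\neq0$. Factoring out the larger exponential gives

$$q(t,s)=\max\{1,r\}+|t|\ln\big(1+e^{-|r-1|/|t|}\big),\qquad t\ne0.\tag{2.2}$$

**Lemma 2.1.** (i) *The function $p=p(t,s)$ is continuous, $\|p\|\le1$, and*

$$\|s-p\|-p^T(s-p)\le2|t|.\tag{2.3}$$

(ii) *For $t>0$, the matrix $p_s'(t,s)$ is symmetric and its eigenvalues lie in $(0,1)$.*

**Proof.** (i) By (2.2), $0\le q-\max\{1,\|s\|\}\le2|t|$. This gives continuity and $\|p\|\le1$. Since $s-p=(q-1)p$, the left side of (2.3) equals

$$\|p\|\,\frac{(q-1)(q-\|s\|)}{q}.$$

Both factors in the numerator lie in $[0,q]$, and the smaller is at most $2|t|$.

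(ii) Differentiation gives

$$p_s'(t,s)=\frac1q\Big(I-\theta\,\frac{ss^T}{qr}\Big),\qquad \theta=\frac{e^{r/t}}{e^{1/t}+e^{r/t}}\in(0,1).$$

The claim follows from $q>1$ and $q>r>\|s\|$. ∎

Let $p(t,y)$ have blocks $p_i=p(t,y_i)$. For $z=(t,x,y)\in\mathbb R\times\mathbb R^n\times\mathbb R^{md}$, the algorithm seeks a zero of the continuous map

$$H(z)=\begin{pmatrix}t\\u\\v\end{pmatrix},\qquad u=Ap(t,y)-tx,\qquad v=y-p(t,y)-(b-A^Tx).\tag{2.4}$$

**Lemma 2.2.** *For every $z=(t,x,y)$,*

$$f(x)+t\|x\|^2\le b^Tp(t,y)+(\|x\|+4m)\,\|H(z)\|.\tag{2.5}$$

**Proof.** The function $h\mapsto\|h\|-p_i^Th$ has Lipschitz constant at most $2$. By (2.3), its value at $y_i-p_i$ is at most $2|t|$. Since $b_i-A_i^Tx=y_i-p_i-v_i$, we get

$$\|b_i-A_i^Tx\|-p_i^T(b_i-A_i^Tx)\le2|t|+2\|v_i\|\le4\|H(z)\|.$$

Sum over $i$ and use $x^TAp(t,y)=t\|x\|^2+x^Tu\ge t\|x\|^2-\|x\|\,\|H(z)\|$. ∎

**Corollary 2.1.** (i) *If $H(t,x,y)=0$, then $t=0$, $x$ solves (1.1), $P(y)$ solves (1.2), and $f(x)=b^TP(y)$.*

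(ii) *Let $A$ have rank $n$, and let $z^k=(t_k,x^k,y^k)$ be any sequence with $t_k\ge0$ and $\{H(z^k)\}$ bounded. If $\inf_kt_k>0$ or $H(z^k)\to0$, then $\{z^k\}$ is bounded.*

**Proof.** (i) By (2.4), $t=0$ and $P(y)\in Y$. By (2.5), $f(x)\le b^TP(y)$. On the other hand, for all $\tilde x\in\mathbb R^n$ and $w\in Y$,

$$b^Tw=\sum_{i=1}^m(b_i-A_i^T\tilde x)^Tw_i\le f(\tilde x).$$

Hence $x$ and $P(y)$ are optimal and their values agree.

(ii) The rank condition gives $\mu>0$ such that $f(x)\ge\|b-A^Tx\|\ge\mu\|x\|-\|b\|$ for all $x$. Also $b^Tp(t,y)\le\sum_i\|b_i\|=f(0)$. So (2.5) yields

$$\big(\mu+t_k\|x^k\|-\|H(z^k)\|\big)\,\|x^k\|\le\|b\|+f(0)+4m\|H(z^k)\|.\tag{2.6}$$

The right side is bounded. If $\|x^k\|\to\infty$ along a subsequence, then under either hypothesis the first factor on the left eventually exceeds $\mu/2$ along it, which is impossible. Thus $\{x^k\}$ is bounded. The identity $y=v+p(t,y)+b-A^Tx$ then bounds $\{y^k\}$. ∎

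## 3. Global convergence of the primal–dual algorithm

Fix $\delta,\gamma\in(0,1)$, $\sigma\in(0,\frac12)$ and $\bar t>0$ with $\gamma\bar t<1$. Put

$$c=1-\gamma\bar t,\qquad \bar z=(\bar t,0,0),\qquad \psi(z)=\|H(z)\|^2.$$

**Algorithm 3.1** (Qi, Sun and Zhou [8, Algorithm 5.1]).

*Step 0.* Take $z^0=(\bar t,x^0,y^0)$ with $x^0,y^0$ arbitrary, and set $k=0$.

*Step 1.* With $\beta_k=\gamma\min\{1,\psi(z^k)\}$, solve

$$H(z^k)+H'(z^k)\Delta z^k=\beta_k\bar z.\tag{3.1}$$

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ for which

$$\psi(z^k+\alpha\Delta z^k)\le(1-2\sigma c\alpha)\,\psi(z^k).\tag{3.2}$$

*Step 3.* Set $z^{k+1}=z^k+\alpha_k\Delta z^k$, increase $k$ by one, and return to Step 1.

The convergence theorems concern the infinite sequence, so we defer the stopping test of [8] to Remark 3.1.

**Lemma 3.1.** *If $t>0$, then $H'(t,x,y)$ is nonsingular.*

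**Proof.** Let $D$ be block diagonal with blocks $D_i=p_s'(t,y_i)$. A vector in the kernel of $H'(z)$ has the form $(0,\xi,\eta)$, where

$$AD\eta=t\xi,\qquad A^T\xi+(I-D)\eta=0.\tag{3.3}$$

Multiplying the second equation by $(D\eta)^T$ and using the first gives

$$t\|\xi\|^2+\eta^TD(I-D)\eta=0.$$

By Lemma 2.1(ii), $D(I-D)$ is positive definite. Hence $\xi=0$ and $\eta=0$. ∎

**Theorem 3.1** ([8, Theorem 5.1]). *Let $A$ have rank $n$.*

(i) *Algorithm 3.1 generates an infinite sequence $z^k=(t_k,x^k,y^k)$ with $H(z^k)\to0$ and $t_k\to0$. Every accumulation point is a zero $(0,x^*,y^*)$ of $H$, and $x^*$ and $P(y^*)$ solve (1.1) and (1.2), respectively.*

(ii) *The sequence $\{z^k\}$ is bounded, and so has an accumulation point.*

(iii) *If (1.1) has only one solution $x^*$, then $x^k\to x^*$.*

**Proof.** We show by induction that $z^k$ is defined and

$$t_k\ge\beta_k\bar t>0.\tag{3.4}$$

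This holds for $k=0$. Suppose it holds for $k$. Then $\Delta z^k$ exists by Lemma 3.1. By the first row of (3.1), for $\alpha\in[0,1]$ the first coordinate of $z^k+\alpha\Delta z^k$ is

$$(1-\alpha)t_k+\alpha\beta_k\bar t\ \ge\ \beta_k\bar t.\tag{3.5}$$

Since $\beta_k\le\gamma\|H(z^k)\|$ and $0<t_k\le\|H(z^k)\|$, equation (3.1) also gives

$$\psi'(z^k)\Delta z^k=-2\psi(z^k)+2\beta_k\bar t\,t_k\le-2c\,\psi(z^k)<0.\tag{3.6}$$

So (3.2) holds for all small $\alpha>0$, and $z^{k+1}$ is defined, with $\psi(z^{k+1})<\psi(z^k)$. By (3.5), $t_{k+1}\ge\beta_k\bar t>0$. Hence $0<\beta_{k+1}\le\beta_k$, and (3.4) holds for $k+1$.

Suppose that $\psi(z^k)$ decreases to a limit $\psi_\infty>0$. Then $\inf_k\beta_k>0$. By (3.4) and Corollary 2.1(ii), the iterates lie in a compact subset of $\{t>0\}$. On that set $H'(z)^{-1}$ is bounded, so $\{\Delta z^k\}$ is bounded. By (3.5), the segments from $z^k$ to $z^k+\Delta z^k$ also lie in one compact subset of $\{t>0\}$, where $\psi$ is smooth. Taylor's theorem and (3.6) give a constant $K>0$ such that

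$$\psi(z^k+\alpha\Delta z^k)\le(1-2c\alpha)\psi(z^k)+K\alpha^2\qquad\text{for all }k\text{ and }\alpha\in[0,1].$$

Thus (3.2) holds whenever $0<\alpha\le\bar\alpha:=\min\{1,\,2c(1-\sigma)\psi_\infty/K\}$. It follows that $\alpha_k\ge\delta\bar\alpha$ for every $k$. Then (3.2) forces $\psi(z^k)\to0$, a contradiction.

Therefore $H(z^k)\to0$. The continuity of $H$ and Corollary 2.1 now give (i) and (ii). In case (iii), the bounded sequence $\{x^k\}$ has $x^*$ as its only accumulation point. ∎

**Remark 3.1.** In [8] the iteration stops once $\|Ap(t_k,y^k)\|$ and $|f(x^k)-b^Tp(t_k,y^k)|$ fall below given positive tolerances. Both are continuous functions of $z^k$ that vanish at every accumulation point of the bounded sequence $\{z^k\}$. So both tend to zero, and the test is met after finitely many steps.

**Remark 3.2.** The same argument proves Theorem 3.1 without the rank condition, which was used only to obtain (2.6). Let $x_N$ denote the orthogonal projection of $x$ onto $N=\ker A^T$. The projection of $u$ onto $N$ is $-tx_N$, so (3.1) gives $t_k\Delta x_N^k=-\beta_k\bar t\,x_N^k$. Thus

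$$x_N^{k+1}=(1-\alpha_k\beta_k\bar t/t_k)\,x_N^k,$$

and $\|x_N^k\|\le\|x^0\|$ by (3.4). Choose $\mu>0$ with $\|A^Tx\|\ge\mu\|x-x_N\|$ for all $x$. Then the iterates satisfy (2.6) with the constant $\mu\|x^0\|$ added on the right, and the rest of the proof is unchanged.

## 4. Quadratic convergence

**Lemma 4.1.** *If $\|s^*\|\ne1$, then $p$ is $C^\infty$ in a neighborhood of $(0,s^*)$.*

**Proof.** Take a small ball around $(0,s^*)$ on which $|r-1|\ge\kappa>0$. On this ball either $r<1$ throughout or $r>1$ throughout, so the term $\max\{1,r\}$ in (2.2) is smooth.

The other term is $g=|t|\ln(1+e^{-a})$, where $a=|r-1|/|t|\ge\kappa/|t|$. Since $r\ge|t|$, each partial derivative of $a$ on $\{t\ne0\}$ is $O(|t|^{-j})$ for some $j$. The function $\ln(1+e^{-a})$ and each of its derivatives with respect to $a$ are $O(e^{-a})$. By the chain rule, $g$ and each of its partial derivatives, of any order, are $O(|t|^{-j}e^{-\kappa/|t|})$ for some $j$. In particular, they are $O(t^2)$, uniformly in $s$.

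Extended by zero to $t=0$, each of these functions is therefore differentiable there, with derivative zero. Hence $g$ is $C^\infty$, and so are $q$ and $p=s/q$. ∎

For $x^*\in\mathbb R^n$ let

$$M_0=\{i:\ b_i-A_i^Tx^*=0\},\qquad \bar A=[A_i,\ i\in M_0].$$

**Lemma 4.2.** *Let $z^*=(0,x^*,y^*)$ be a zero of $H$. Suppose that $\bar A$ is a nonsingular $n\times n$ matrix and that $\|y_i^*\|<1$ for $i\in M_0$. Then $H$ is $C^\infty$ near $z^*$, and $H'(z^*)$ is nonsingular.*

**Proof.** For $i\notin M_0$ we have $y_i^*-\Pi_B(y_i^*)=b_i-A_i^Tx^*\ne0$, so $\|y_i^*\|>1$. Thus Lemma 4.1 applies to every block, and $H$ is smooth near $z^*$.

A vector in the kernel of $H'(z^*)$ has the form $(0,\xi,\eta)$ and satisfies (3.3) with $t=0$ and $D_i=\Pi_B'(y_i^*)$. Explicitly,

$$D_i=I\quad(i\in M_0),\qquad D_i=\frac1{\|y_i^*\|}\Big(I-\frac{y_i^*(y_i^*)^T}{\|y_i^*\|^2}\Big)\quad(i\notin M_0).$$

In the second equation of (3.3), the blocks $i\in M_0$ give $\bar A^T\xi=0$, so $\xi=0$. The blocks $i\notin M_0$ then give $\eta_i=0$, because $\|D_i\|<1$. The first equation becomes $\sum_{i\in M_0}A_i\eta_i=0$, so $\eta=0$. ∎

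**Theorem 4.1** ([8, Theorem 5.2]). *Let $z^*=(0,x^*,y^*)$ be an accumulation point of the sequence generated by Algorithm 3.1. If $\bar A$ is a nonsingular $n\times n$ matrix and $\|y_i^*\|<1$ for $i\in M_0$, then the whole sequence converges to $z^*$, and*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2).$$

**Proof.** The hypothesis implies that $A$ has rank $n$, so $H(z^*)=0$ by Theorem 3.1. By Lemma 4.2, near $z^*$ the map $H$ is smooth, $H'(z)^{-1}$ is bounded, and $\psi(z)$ lies between two positive multiples of $\|z-z^*\|^2$.

Put $e_k=\|z^k-z^*\|$. For $z^k$ near $z^*$, Taylor's theorem and $\beta_k\le\gamma\psi(z^k)$ give

$$z^k+\Delta z^k-z^*=H'(z^k)^{-1}\big[H(z^*)-H(z^k)-H'(z^k)(z^*-z^k)+\beta_k\bar z\big]=O(e_k^2).$$

Consequently $\psi(z^k+\Delta z^k)=O(e_k^4)=O(e_k^2)\,\psi(z^k)$. Since $1-2\sigma c>0$, the step $\alpha=1$ satisfies (3.2) when $e_k$ is small. So there are $C,\rho>0$ such that

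$$e_k\le\rho\quad\Longrightarrow\quad e_{k+1}\le Ce_k^2\le\tfrac12e_k.$$

Because $z^*$ is an accumulation point, $e_k\le\rho$ for some $k$. The implication then applies at every later index. ∎

## 5. Conclusions

We have given a self-contained proof of the global and quadratic convergence theorems of [8] for problem (1.1). Inequality (2.5) supplies the compactness needed by the line search, the boundedness of the iterates, and the optimality of their limits. It also allows the rank condition to be dropped from the global theorem. Under the hypotheses of the local theorem, the method is a smooth Newton iteration with a second-order perturbation. That argument does use strict complementarity; for an algorithm that converges quadratically without it, see [11].

## References

[1] K.D. Andersen, E. Christiansen, A.R. Conn, M.L. Overton, An efficient primal-dual interior-point method for minimizing a sum of Euclidean norms, SIAM J. Sci. Comput. 22 (2000) 243–262.

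[2] C. Charitha, J. Dutta, D.R. Luke, Lagrange multipliers, (exact) regularization and error bounds for monotone variational inequalities, arXiv:1410.3695, 2014.

[3] F. Facchinei, C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, SIAM J. Control Optim. 37 (1999) 1150–1161.

[4] S. Hayashi, Global convergence of sequential injective algorithm for weakly univalent vector equation: application to regularized smoothing Newton algorithm, preprint, Optimization Online, 2015.

[5] Z.-H. Huang, L. Qi, D. Sun, Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP, Math. Program. 99 (2004) 423–441.

[6] M.L. Overton, A quadratically convergent method for minimizing a sum of Euclidean norms, Math. Program. 27 (1983) 34–63.

[7] L. Qi, D. Sun, G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, Math. Program. 87 (2000) 1–35.

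[8] L. Qi, D. Sun, G. Zhou, A primal–dual algorithm for minimizing a sum of Euclidean norms, J. Comput. Appl. Math. 138 (2002) 127–150.

[9] L. Qi, G. Zhou, A smoothing Newton method for minimizing a sum of Euclidean norms, SIAM J. Optim. 11 (2000) 389–410.

[10] S.J. Wright, Primal-Dual Interior-Point Methods, SIAM, Philadelphia, 1997.

[11] G. Zhou, K.C. Toh, D. Sun, Globally and quadratically convergent algorithm for minimizing the sum of Euclidean norms, J. Optim. Theory Appl. 119 (2003) 357–377.
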